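\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{On $f$-Divergences of Several Distributions: Exact and Approximate
Representations by Relative Information Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sason expressed an $f$-divergence of two distributions as a weighted integral of their
relative information spectrum. We extend this representation to $m\geq3$ distributions,
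using signed weights and the spectra of pairs of mixtures, with no differentiability
assumption. For $m=3$, every bounded convex generator has an exact representation on all
triples with finite pairwise relative entropies. A representation valid for all triples
exists if the generator has a concave modulus of continuity $\omega$ with
$\sum_k\sqrt{2^k\omega(2^{-2^k})}<\infty$, and this condition on $\omega$ cannot be
weakened. For $m\geq4$, some Lipschitz convex generators have no exact representation.
Every such generator is represented within $\varepsilon$ by a weight of norm
$O(\varepsilon^{-(m/2-2+1/m)})$, which is optimal in the worst case up to a logarithmic
factor. Inequalities with sharp exponents between divergences and spectra follow.
\end{abstract}

\section{Introduction}

Integral representations reduce questions about all $f$-divergences to questions about one
family of simple quantities. For two probability measures, this family can be the DeGroot
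statistical information \cite{LV}, the $E_\gamma$ divergences \cite{SV}, or the relative
information spectrum. The last choice is that of Sason \cite[Theorem~1]{Sason}, who proved
for differentiable convex $\varphi$ with $\varphi(1)=0$ that
\begin{equation}\label{eq:sason}
D_\varphi(P\|Q)=\int_0^\infty w_\varphi(\beta)\,G_{P\|Q}(\beta)\dd\beta .
\end{equation}
Here $G_{P\|Q}$ is a tail of the spectrum, and the weight depends only on $\varphi$. That
theorem gives a non-negative weight and a family of signed ones. Recent work treats
non-differentiable generators, quantum states and von Neumann algebras
\cite{LHC,HMT,CFLS}. These results concern two distributions or states.

Decision problems with $m$ hypotheses lead to divergences of $m$ distributions, generated
by convex functions of $m-1$ variables \cite{GN,GW,WC}. Examples are mutual information,
Hellinger transforms and Bayes risks. The argument behind \eqref{eq:sason} is
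one-dimensional. The representation by statistical information does not extend to all
generators either, since extremal convex functions are dense in two or more variables
\cite{Johansen,Bronshtein}. We ask whether a divergence of $m$ distributions is still a
linear functional of ordinary relative information spectra, taken between mixtures of
these distributions.

The question amounts to writing the generator as a superposition of indicators of
half-spaces. The closest earlier results that we know are the following.
\begin{enumerate}[1)]
\item Radon inversion gives such superpositions for smooth functions \cite{Ito}, and
Sobolev smoothness $m/2$ suffices \cite{MSX}. Already for $m=3$, this excludes generators
with a crease.
\item Approximate superpositions of ridge functions are known for Lipschitz functions
\cite{Bach}. In dual form, Bobkov and G\"otze \cite{BG} bound the Kantorovich distance by a
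power of its one-dimensional projections. Convexity is not used there, and the resulting
exponent in our setting is $2/(m+1)$.
\end{enumerate}

Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:convex} proves an
estimate for convex functions on which our representations rest.

Section~\ref{sec:three} contains the main result, Theorem~\ref{thm:three}, which extends
\eqref{eq:sason} to three distributions. It covers every bounded convex generator when the
pairwise relative entropies are finite. It also determines exactly which concave moduli of
continuity guarantee a representation for all triples. The weights are signed, and we show
that this is unavoidable.

Section~\ref{sec:four} shows that three is the largest number of distributions for which
all Lipschitz convex generators have an exact representation. For $m\geq4$, it determines
the cost of an approximate representation up to a logarithmic factor.

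Section~\ref{sec:ineq} deduces bounds on differences of divergences. For Lipschitz convex
generators, the exponent $2/(m+1)$ improves to $1$ if $m=3$, and to the sharp value
$2m/(m^2-2m+2)$ if $m\geq4$.

\section{Preliminaries and Notation}\label{sec:prelim}

Let $m\geq3$ and $n:=m-1$. Let $\Sigma\subset\R^m$ be the probability simplex, with centre
$o$ and relative boundary $\partial\Sigma$. We identify its affine hull with $\R^n$. The
ball of radius $R$ about the origin is $B_R$, and $|M|$ is the volume of $M$. Logarithms
are natural. Unless stated otherwise, the constants in $\lesssim$ depend only on $m$ and on
fixed cutoff functions. We put
\begin{equation}\label{eq:gamma}
\gamma_m:=\frac m2-2+\frac1m=\frac{n-1}2-\frac n{n+1}.
\end{equation}
Thus $\gamma_3=-\frac16$, while $\gamma_m>0$ for $m\geq4$.

\begin{definition}
If $P,Q$ have densities $p,q$, their \emph{relative information spectrum} is
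$\mathbb F_{P\|Q}(x):=P[\log(p/q)\leq x]$. As in \cite{Sason}, $G_{P\|Q}(\beta)$ denotes
$\mathbb F_{P\|Q}(\log\beta)$ for $0<\beta<1$, and $1-\mathbb F_{P\|Q}(\log\beta)$ for
$\beta\geq1$.
\end{definition}

\begin{definition}
For a tuple $\bP=(P_1,\dots,P_m)$ of probability measures on a common space, let
$P_\lambda:=\sum_i\lambda_iP_i$ for $\lambda\in\Sigma$, and $\bar P:=P_o$. Let
$X_i:=\frac1m\frac{\mathrm dP_i}{\mathrm d\bar P}$. Under $\bar P$, the vector $X$ lies in
$\Sigma$ and has mean $o$. The \emph{$f$-divergence} with convex generator
$f\colon\Sigma\to\R$ is
\[
D_f(\bP):=\E f(X)-f(o).
\]
\end{definition}

This is the $f$-dissimilarity of \cite{GN}, normalized to vanish when all $P_i$ agree. For
two measures, $f(x)=2x_2\varphi(x_1/x_2)$ gives $D_\varphi(P_1\|P_2)$. Every probability
measure $\nu$ on $\Sigma$ with mean $o$ is the law of $X$ for some tuple, namely
$P_i(\mathrm dx)=mx_i\,\nu(\mathrm dx)$.

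\begin{definition}
Let $T:=\{(\lambda,\beta):\lambda\in\partial\Sigma,\ \beta\geq1/(m\max_i\lambda_i)\}$. A
\emph{weight} is a measurable function $w\colon T\to\R$. Whenever the integral converges
absolutely, we write
\[
\langle w,G_\bP\rangle:=\int_T w(\lambda,\beta)\,G_{\bar P\|P_\lambda}(\beta)\dd\beta\dd\lambda ,
\]
where $\mathrm d\lambda$ is surface measure. In converse statements, $w$ may also be a
signed measure, and $\|w\|_1$ is then its total variation.
\end{definition}

Since $\mathrm dP_\lambda/\mathrm d\bar P=m\lambda\cdot X$, we have
\begin{equation}\label{eq:G}
G_{\bar P\|P_\lambda}(\beta)=\pm\bigl(\E1_H(X)-1_H(o)\bigr),\qquad
H=\{x:m\lambda\cdot x\geq1/\beta\},
\end{equation}
with the plus sign if and only if $\beta<1$. This vanishes for the values of $\beta$
excluded from $T$. For mutually singular $P_i$ it is at least $1/m$ on all of $T$. Hence a
weight for which $\langle w,G_\bP\rangle$ is defined for every tuple has $\|w\|_1<\infty$.

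\begin{definition}
Parametrize the half-spaces $H=\{x:\theta\cdot x\geq t\}$ by
$(\theta,t)\in S^{n-1}\times\R$, and let $\mathrm dH=\mathrm d\theta\dd t$. A function $a$
is a \emph{half-space density} of $u$ on $\Omega\subset\R^n$ if
\[
u(x)-u(x')=\int a(H)\bigl(1_H(x)-1_H(x')\bigr)\dd H,\qquad x,x'\in\Omega,
\]
with absolute convergence. Let $V(u)$ be the infimum of $\|a\|_1$ over the half-space
densities of $u$ on $\R^n$.
\end{definition}

An invertible affine map acts on half-spaces by a diffeomorphism. It therefore transports
half-space densities and preserves $V$.

Call a finite signed measure $\Lambda$ on $\Sigma$ \emph{balanced} if it annihilates affine
functions. We write $\Lambda(u)=\int u\dd\Lambda$, $\|\Lambda\|$ for its total variation,
and $\|\Lambda\|_{\mathcal H}:=\sup_H|\Lambda(H)|$.

\begin{proposition}\label{prop:dict}
\begin{enumerate}[1)]
\item Let $a$ be a half-space density of $u$ on $\Omega\ni o$, and let
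$N(x):=\int|a(H)|\,|1_H(x)-1_H(o)|\dd H$. There is a weight $w$ with $\|w\|_1\leq\|a\|_1$
such that, whenever $X\in\Omega$ almost surely and $\E N(X)<\infty$,
\[
\langle|w|,G_\bP\rangle=\E N(X),\qquad\langle w,G_\bP\rangle=\E u(X)-u(o).
\]
\item For every balanced $\Lambda\neq0$, there are two tuples for which the laws of $X$
differ by $2\Lambda/(m\|\Lambda\|)$. Consequently, if
$|D_f(\bP)-\langle w,G_\bP\rangle|\leq\varepsilon$ for all $\bP$, then
\begin{equation}\label{eq:test}
|\Lambda(f)|\leq\|w\|_1\|\Lambda\|_{\mathcal H}+m\varepsilon\|\Lambda\|.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
With $o$ as origin, the half-space in \eqref{eq:G} has $\theta=(\lambda-o)/|\lambda-o|$ and
$t=(\beta^{-1}-1)/(m|\lambda-o|)$. Up to null sets, this is a diffeomorphism from $T$ onto
the half-spaces whose indicators are not constant on $\Sigma$. Item~1) follows by changing
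variables, absorbing the sign in \eqref{eq:G}, and applying Fubini's theorem.

For Item~2), the probability measures $2\Lambda^\pm/\|\Lambda\|$ have a common mean
$y\in\Sigma$. Define $z\in\Sigma$ by $z_i=(1-y_i)/(m-1)$. Then
$\nu_\pm:=2\Lambda^\pm/(m\|\Lambda\|)+(1-\frac1m)\delta_z$ both have mean $o$. Subtracting
the approximations for the two corresponding tuples gives \eqref{eq:test}.
\end{IEEEproof}

The next statement is the classical Radon inversion formula (cf.\ \cite{Ito,MSX}).

\begin{proposition}\label{prop:radon}
There is a linear map $\mathcal A$ which assigns to each $u\in C_c^\infty(\R^n)$ a
half-space density on $\R^n$, such that $\|\mathcal Au\|_1$ is invariant under invertible
affine changes of variables. If $\supp u\subset B_R$, then, with constants depending on $R$,
\begin{equation}\label{eq:radon}
\|\mathcal Au\|_1\lesssim\|u\|_{H^{m/2}},\qquad
|\mathcal Au(\theta,t)|\lesssim\|u\|_{C^{n+2}}(1+|t|)^{-n-1}.
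\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $k(\xi,t):=\frac12(2\pi)^{-n}\int_\R|\tau|^{n-1}\hat u(\tau\xi)e^{i\tau t}\dd\tau$.
Fourier inversion gives $u(x)=\int_{S^{n-1}}k(\theta,\theta\cdot x)\dd\theta$, so we take
$\mathcal Au:=\partial_tk$. Clearly $|\mathcal Au|\lesssim\|u\|_{C^{n+2}}$, and
Plancherel's theorem gives $\|\mathcal Au\|_2\lesssim\|u\|_{H^{(n+1)/2}}$. As a function of
$t$, $\mathcal Au$ is the convolution of the Radon transform of $u$, supported in $[-R,R]$,
with a distribution that is homogeneous of degree $-n-1$. Hence
$|\mathcal Au|\lesssim\|u\|_1|t|^{-n-1}$ for $|t|\geq2R$, and \eqref{eq:radon} follows.

The function $J(\xi):=\int|\partial_tk(\xi,t)|\dd t$ is homogeneous of degree $-n$ and is
unchanged by translations of $u$. Composing $u$ with a linear map $S$ replaces it by
$|\det S|^{-1}J(S^{-\mathsf T}\xi)$, which has the same integral over the sphere.
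\end{IEEEproof}

\section{Convex Functions as Superpositions of Half-Spaces}\label{sec:convex}

We split a convex function into smooth layers and estimate each layer in two ways. The sets
used below are a version of Macbeath regions \cite{ELR}. Counting such regions according to
their volumes is an idea from polytope approximation \cite{AAFM}. We obtain the count from
the gradient map of a logarithmic Laplace transform, a device used by Klartag
\cite{Klartag}.

Let $g$ be convex and $1$-Lipschitz on $\R^n$ with $g(0)=0$, and let
$F(x):=g(x)+|x|^2/2$. Let $\ell_x$ be an affine function supporting $F$ at $x$. For
$0<\varepsilon\leq1$, consider the symmetric convex body
\[
M_\varepsilon(x):=\{v:F(x+v)+F(x-v)-2F(x)\leq\varepsilon\},
\]
with inradius $r_\varepsilon(x)$. Then
$B_{\varepsilon/3}\subset M_\varepsilon(x)\subset B_1$ and
$\frac12M_\varepsilon(x)\subset M_{\varepsilon/2}(x)\subset M_\varepsilon(x)$. By convexity,
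\begin{equation}\label{eq:flat}
0\leq F-\ell_x\leq t\varepsilon\quad\text{on }x+tM_\varepsilon(x),\qquad0\leq t\leq1.
\end{equation}

\begin{lemma}\label{lem:mac}
If $y\in x+\frac1{16}M_\varepsilon(x)$, then
$\frac14M_\varepsilon(x)\subset M_\varepsilon(y)\subset4M_\varepsilon(x)$. Moreover, for
fixed $R$,
\begin{equation}\label{eq:integrals}
\int_{B_R}r_\varepsilon(x)^{-2}\dd x\lesssim\varepsilon^{-1},\qquad
\int_{B_R}|M_\varepsilon(x)|^{-2}\dd x\lesssim\varepsilon^{-n}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
If $y-x$ and $v$ belong to $\frac14M_\varepsilon(x)$, then \eqref{eq:flat} with $t=\frac12$
gives $v\in M_\varepsilon(y)$. This is the first inclusion. If
$y-x\in\frac1{16}M_\varepsilon(x)$, it follows that $x-y\in\frac14M_\varepsilon(y)$, and
exchanging $x$ and $y$ gives the second.

Let $F^\star$ be the Legendre transform of $F$, and consider the smooth, strictly convex
function
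\[
L(x):=\varepsilon\log\int e^{(p\cdot x-F^\star(p))/\varepsilon}\dd p .
\]
Fix $x$. The convex function $\phi(p):=(F^\star(p)+F(x)-p\cdot x)/\varepsilon$ is
non-negative and vanishes at $p_0=\nabla\ell_x$. The set $K:=\{\phi\leq1\}$ is the
$\varepsilon$-subdifferential of $F$ at $x$, so by \cite[Section~23]{Rock},
\begin{equation}\label{eq:support}
\max_{p\in K}\,(p-p_0)\cdot v=\inf_{t>0}\frac{(F-\ell_x)(x+tv)+\varepsilon}{t}.
\end{equation}
Since $|v|^2/2\leq(F-\ell_x)(x+v)\leq2|v|+|v|^2/2$, we get
$B_{\sqrt{2\varepsilon}}\subset K-p_0\subset B_4$. Also
$\{\phi\leq t\}\subset p_0+t(K-p_0)$ for $t\geq1$, so $Z:=\int e^{-\phi}$ is comparable to
$|K|$. Thus $|L(x)-F(x)|=\varepsilon|\log Z|\lesssim1$. By convexity, $|\nabla L|\lesssim1$
on $B_R$. The divergence theorem and the injectivity of $\nabla L$ now give
\begin{equation}\label{eq:L}
\int_{B_R}\operatorname{tr}\nabla^2L\lesssim1,\qquad\int_{B_R}\det\nabla^2L\lesssim1.
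\end{equation}

The number $\varepsilon\,v^{\mathsf T}\nabla^2L(x)v$ is the variance of $p\cdot v$ under the
density $e^{-\phi}/Z$, which is $\gtrsim1/|K|$ on $K$. The body $K$ contains its homothetic
copies of ratio $\frac14$ about a maximizer and a minimizer of $p\cdot v$. Hence this
variance is $\gtrsim(\max_Kp\cdot v-\min_Kp\cdot v)^2$.

If $v\in\partial M_\varepsilon(x)$, then one of the numbers $(F-\ell_x)(x\pm v)$ is at least
$\varepsilon/2$. By \eqref{eq:support} and convexity, the range of $p\cdot v$ on $K$ then
has length at least $\varepsilon/2$. So $M_\varepsilon(x)$ contains the ellipsoid
$\{v:v^{\mathsf T}\nabla^2L(x)v\leq c\varepsilon\}$ for a constant $c>0$. Therefore
$r_\varepsilon^{-2}\lesssim\varepsilon^{-1}\operatorname{tr}\nabla^2L$ and
$|M_\varepsilon|^{-2}\lesssim\varepsilon^{-n}\det\nabla^2L$, and \eqref{eq:L} gives
\eqref{eq:integrals}.
\end{IEEEproof}

\begin{lemma}\label{lem:layers}
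Let $\psi\in C_c^\infty(\R^n)$. There are smooth functions $g_j$, $j\geq0$, with
$|g-g_j|\leq2^{-j}$ and $\|\psi g_0\|_{C^{n+2}}\lesssim1$, such that $d_j:=g_{j+1}-g_j$
satisfies
\[
\|\mathcal A(\psi d_j)\|_1\lesssim2^{j\gamma_m},\qquad
\|\psi d_j\|_{C^{n+2}}\lesssim2^{j(n+1)}.
\]
\end{lemma}

\begin{IEEEproof}
Let $\varepsilon=2^{-j}$. By Lemma~\ref{lem:mac}, the norms with unit balls
$\frac1{16}M_\varepsilon(x)$ form a slowly varying metric. By
\cite[Theorem~1.4.10]{Hormander}, there is therefore a smooth non-negative partition of
unity $\{\rho_\nu\}$ with the following properties. Each $\rho_\nu$ is supported in
$x_\nu+\frac1{16}M_\nu$, where $M_\nu:=M_\varepsilon(x_\nu)$, and these sets have bounded
overlap. The derivatives of $\rho_\nu$ of each fixed order along vectors of $M_\nu$ are
bounded. Define
\[
g_j(x):=\sum_\nu\rho_\nu(x)\ell_{x_\nu}(x)-|x|^2/2 .
\]
Then $|g-g_j|\leq\varepsilon$ by \eqref{eq:flat}. The bound on $\psi g_0$ holds because
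$B_{1/3}\subset M_1(x)$.

Suppose that $x$ lies in the support of a function $\rho_\nu$ of level $j$ or $j+1$. Then
$x+\frac1{16}M_\varepsilon(x)\subset x_\nu+M_\nu$, so
$|\ell_{x_\nu}-\ell_x|\leq\varepsilon$ on $x+\frac1{16}M_\varepsilon(x)$. Subtracting
$\ell_x$ from all the affine functions in $g_j$ and $g_{j+1}$ does not change $d_j$. Hence
$d_j$ and its derivatives of each fixed order at $x$, along vectors of $M_\varepsilon(x)$,
are $O(\varepsilon)$. Since $B_{\varepsilon/3}\subset M_\varepsilon(x)$, this proves the
bound on $\|\psi d_j\|_{C^{n+2}}$.

Put $u_\nu:=\psi\rho_\nu d_j$, using the partition of level $j$. By John's theorem, an
affine map makes $M_\nu$ comparable to a ball. Thus Proposition~\ref{prop:radon} gives
$\|\mathcal Au_\nu\|_1\lesssim\varepsilon$. For dyadic $r\leq1$, let $\mathcal N_r$ consist
of those $\nu$ with $u_\nu\neq0$ and $r/2<r_\varepsilon(x_\nu)\leq r$.
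Lemma~\ref{lem:mac} and bounded overlap yield
\[
\sum_{\nu\in\mathcal N_r}|M_\nu|\lesssim\frac{r^2}\varepsilon,\qquad
\sum_{\nu\in\mathcal N_r}|M_\nu|^{-1}\lesssim\varepsilon^{-n}.
\]
By the Cauchy--Schwarz inequality, $\#\mathcal N_r\lesssim r\varepsilon^{-(n+1)/2}$. For
$U_r:=\sum_{\nu\in\mathcal N_r}u_\nu$, we get
\begin{equation}\label{eq:first}
\|\mathcal AU_r\|_1\lesssim r\,\varepsilon^{-(n-1)/2}.
\end{equation}
On the other hand, the derivatives of $U_r$ of order $k$ are $O(\varepsilon r^{-k})$, and
they are supported in a set of volume $O(r^2/\varepsilon)$. So
$\|U_r\|_{H^k}\lesssim\varepsilon^{1/2}r^{1-k}$ for integers $k$, and by interpolation for
$k=m/2$. By \eqref{eq:radon},
\begin{equation}\label{eq:second}
\|\mathcal AU_r\|_1\lesssim\varepsilon^{1/2}r^{-(n-1)/2}.
\end{equation}
Use \eqref{eq:first} for $r\leq\varepsilon^{n/(n+1)}$ and \eqref{eq:second} for larger $r$.
By \eqref{eq:gamma}, both geometric series are $O(\varepsilon^{-\gamma_m})$.
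\end{IEEEproof}

\section{New Integral Representations for Three Distributions}\label{sec:three}

In this section $m=3$, so the layers in Lemma~\ref{lem:layers} are summable. This settles
the problem locally, and the remaining work concerns the boundary of $\Sigma$. Let $\mu$ be
the finite measure $(1+|t|)^{-3}\dd\theta\dd t$ on half-planes. We write $\TV_I$ for the
variation of a function on an interval $I$. For a convex function, it is at most twice the
oscillation on $I$.

\begin{lemma}\label{lem:local}
Let $U\subset\R^2$ be bounded, open and convex, and let $\psi\in C_c^\infty(U)$.
\begin{enumerate}[1)]
\item If $g$ is convex and integrable on $U$, then $\psi g$ has a half-space density $a$ on
$\R^2$ such that, for every measurable set $E$ of half-planes,
\begin{equation}\label{eq:local}
\int_E|a|\dd H\lesssim\mu(E)^{1/19}\int_U|g| .
\end{equation}
In particular, $V(\psi g)\lesssim\int_U|g|$.
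\item Let $U=I\times J$, and let $g(x,y)$ and $\tilde g(y)$ be bounded and convex on $U$
and $J$. With $\alpha:=\int_U|g-\tilde g|$ and $b:=\TV_J\tilde g$,
\begin{equation}\label{eq:mixed}
V\bigl(\psi(g-\tilde g)\bigr)\lesssim\alpha+\sqrt{\alpha b}.
\end{equation}
\end{enumerate}
The constants depend only on $U$, on a compact subset of $U$ containing $\supp\psi$, and on
bounds for finitely many derivatives of $\psi$.
\end{lemma}

\begin{IEEEproof}
1) On the convex hull of $\supp\psi$, the supremum of $|g|$ and the Lipschitz constant of
$g$ are $O(\int_U|g|)$. Extend $g$ from this set to a Lipschitz convex function on $\R^2$.
After normalizing and treating a constant by \eqref{eq:radon}, we can apply
Lemma~\ref{lem:layers}. Take $a=\mathcal A(\psi g_0)+\sum_j\mathcal A(\psi d_j)$. By
\eqref{eq:radon},
\[
\int_E|a|\dd H\lesssim\mu(E)+\sum_{j\geq0}\min\{2^{-j/6},2^{3j}\mu(E)\}\lesssim\mu(E)^{1/19}.
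\]

2) Let $\sum_{\nu\in\mathbb Z}\rho(y/h-\nu)=1$ with $\rho\in C_c^\infty(-1,1)$, and keep
the terms that meet $\supp\psi$. If $h$ is at most a suitable constant $h_0$, the
corresponding intervals $J_\nu:=(h\nu-2h,h\nu+2h)$ lie in a fixed compact subinterval of
$J$. Let $\ell_\nu$ support $\tilde g$ at $h\nu$. Then
$e_\nu:=\sup_{J_\nu}(\tilde g-\ell_\nu)\leq2h\,\tilde g''(J_\nu)$, so
$\sum_\nu e_\nu\lesssim hb$. Rescale $y$ by $h$ and apply Item~1) to the convex functions
$g-\ell_\nu$ and $\tilde g-\ell_\nu$. This gives
\[
V\bigl(\psi\,\rho(y/h-\nu)(g-\tilde g)\bigr)\lesssim
\frac1h\int_{I\times J_\nu}|g-\tilde g|+e_\nu .
\]
The sum over $\nu$ is $O(\alpha/h+hb)$. Optimizing over $0<h\leq h_0$ proves
\eqref{eq:mixed}.
\end{IEEEproof}

A \emph{modulus} is a continuous, non-decreasing, concave function $\omega$ on $[0,\infty)$
with $\omega(0)=0$. We say that $f$ has modulus $\omega$ if
$|f(x)-f(x')|\leq\omega(|x-x'|)$ on $\Sigma$. Put
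\[
\omega_k:=\omega\bigl(2^{-2^k}\bigr),\qquad S(\omega):=\sum_{k\geq0}\sqrt{2^k\omega_k}.
\]
We can now state our main result.

\begin{theorem}\label{thm:three}
Let $m=3$. The following statements hold with an absolute constant $C$.
\begin{enumerate}[a)]
\item For every bounded convex $f\colon\Sigma\to\R$, there is a real-valued weight $w_f$
such that
\begin{equation}\label{eq:main}
D_f(\bP)=\langle w_f,G_\bP\rangle
=\int_Tw_f(\lambda,\beta)\,G_{\bar P\|P_\lambda}(\beta)\dd\beta\dd\lambda
\end{equation}
for every triple with $D(P_i\|P_j)<\infty$ for all $i,j$. Moreover,
\[
\langle|w_f|,G_\bP\rangle\leq C\|f\|_\infty\Bigl(1+\sum_iD(\bar P\|P_i)\Bigr).
\]
\item If $f$ is convex and has a modulus $\omega$ with $S(\omega)<\infty$, then there is a
weight with $\|w_f\|_1\leq CS(\omega)^2$ for which \eqref{eq:main} holds for every triple.
\item If $\omega$ is a modulus with $S(\omega)=\infty$, then there is a convex $f$ with
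modulus $\omega$ for which no weight, and no signed measure, satisfies \eqref{eq:main} for
every triple.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Item~c) is proved in the Appendix. Items~a) and~b) use the same decomposition of $f$.

\emph{Charts.} Fix a finite smooth partition of unity on a neighbourhood of $\Sigma$, each
member of which is of one of three types:
\begin{itemize}
\item it is supported in the interior of $\Sigma$;
\item in affine coordinates $(x,y)$ with $[0,2]^2\subset\Sigma\subset\{x\geq0\}$, it is a
function
\begin{equation}\label{eq:psi}
\psi\in C_c^\infty\bigl((-\tfrac14,\tfrac14)\times(c,1)\bigr),\qquad0<c<\tfrac1{16};
\end{equation}
\item in affine coordinates with $[0,2]^2\subset\Sigma\subset\{x,y\geq0\}$, it is a function
$\chi\in C_c^\infty((-\frac14,\frac14)^2)$ equal to $1$ near the origin.
\end{itemize}
Call a sum of functions \emph{regular} if the values of $V$ on its terms add up to
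$O(\|f\|_\infty)$. The product of $f$ with a member of the first type is regular by
Lemma~\ref{lem:local}.

In a chart of the second or third type, put
\[
f_i(y):=f(2^{-i},y),\qquad R_{ij}:=[2^{-i-4},2^{-i}]\times[c2^{-j},2^{-j}].
\]
We claim that, uniformly in $l\geq0$,
\begin{equation}\label{eq:diag}
\sum_{j\geq0}\osc_{R_{j+l,j}}f\lesssim\|f\|_\infty .
\end{equation}
Indeed, convexity on $[0,2]^2$ shows that $f-2\|f\|_\infty(x+y)$ is non-increasing in each
variable on $(0,1]^2$. Its oscillation on $R_{j+l,j}$ is thus at most its decrease along
$s\mapsto(2^{-l}s,s)$ over $s\in[c2^{-j},2^{-j}]$. These intervals have bounded overlap, and
the linear term contributes a geometric series. This proves \eqref{eq:diag}.

\emph{Decomposition at a vertex.} Let $\chi_j:=\chi(2^j\cdot)$ and $c_j:=f(2^{-j},2^{-j})$.
Away from the origin,
\begin{equation}\label{eq:corner}
\chi f=c_0\chi+\sum_{j\geq0}(c_{j+1}-c_j)\chi_{j+1}+\sum_{j\geq0}(\chi_j-\chi_{j+1})(f-c_j).
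\end{equation}
The first term and the first sum are regular, since $V(\chi_j)=V(\chi)$ and $f$ has
variation $O(\|f\|_\infty)$ on the diagonal. On the quadrant, $\chi_0-\chi_1$ is the sum of
a function $\psi$ as in \eqref{eq:psi}, after decreasing $c$ if necessary, and a similar
function with the axes exchanged. By symmetry, it remains to treat $\sum_j\psi_j(f-c_j)$,
where $\psi_j:=\psi(2^j\cdot)$. By Lemma~\ref{lem:local},
$V(\psi_j(f_j-c_j))\lesssim\osc_{R_{jj}}f$, so these terms form a regular sum by
\eqref{eq:diag}. We are left with $\sum_{j\geq0}\psi_j(f-f_j)$.

In a chart of the second type, $\psi f_0$ is regular, and we are left with the single term
$j=0$ of the same sum.

\emph{Decomposition at an edge.} Let $\eta\in C_c^\infty(-\frac12,\frac12)$ equal $1$ on
$[-\frac14,\frac14]$, and let $\eta_i:=\eta(2^ix)$. For $x>0$,
\begin{equation}\label{eq:edge}
\psi_j(f-f_j)=\sum_{i\geq j}u_{ij},\qquad
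u_{ij}:=\psi_j\Bigl[1_{\{x>0\}}(\eta_i-\eta_{i+1})(f-f_i)+\eta_{i+1}(f_{i+1}-f_i)\Bigr].
\end{equation}
This holds because the bracket equals $\eta_i(f-f_i)-\eta_{i+1}(f-f_{i+1})$ and
$\psi_j\eta_j=\psi_j$. If $f$ is continuous, then \eqref{eq:corner} and \eqref{eq:edge} hold
on all of $\Sigma$.

In the coordinates $(2^ix,2^jy)$, each of the two terms of $u_{ij}$ is a cutoff times a
difference of convex functions, the second of which is $f_i$. The cutoffs satisfy the
assumptions of Lemma~\ref{lem:local} uniformly in $i\geq j$, with
$U=(\frac1{16},1)\times(c,1)$ and $U=(-1,1)\times(c,1)$, respectively. On these rectangles,
the convex functions involve only values of $f$ on $R_{ij}$.

\emph{Proof of a).} Subtract one value of $f$ on $R_{ij}$ from each of these convex
functions, and apply \eqref{eq:local}. In the rescaled coordinates, $u_{ij}$ has a
half-space density whose absolute mass on a set $E$ is $O(\mu(E)^{1/19}\osc_{R_{ij}}f)$.

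Let $z$ be an interior point of $\Sigma$, and let $d:=\min\{z_1,z_2,z_3\}$. On the segment
$[o,z]$ we have $x\gtrsim d$ and $|y|\lesssim1$. If a line with rescaled parameters
$(\theta,t)$ meets this segment, then $|\theta_1|2^id\lesssim|t|+2^j$. Hence
$|\theta_1|\lesssim(1+|t|)2^{j-i}/d$, and these lines have $\mu$-measure $O(2^{j-i}/d)$. By
\eqref{eq:diag}, the absolute masses of all the densities on the half-planes that separate
$o$ from $z$ add up to at most a constant times
\[
\|f\|_\infty\Bigl(1+\sum_{l\geq0}\min\{1,(2^{-l}/d)^{1/19}\}\Bigr)
\lesssim\|f\|_\infty\log\frac1d .
\]
So the sum of the densities, restricted to the lines meeting the interior of $\Sigma$, is a
half-space density of $f$ on this interior, with $N(z)\lesssim\|f\|_\infty\log(1/d)$.
Finally,
\[
\E\log\frac1{\min_iX_i}\leq\sum_i\bigl(D(\bar P\|P_i)+\log3\bigr),\qquad
D(\bar P\|P_i)\leq\frac13\sum_jD(P_j\|P_i)<\infty .
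\]
In particular, $X$ is almost surely an interior point. Proposition~\ref{prop:dict}
proves~a).

\emph{Proof of b).} After subtracting a constant,
$\|f\|_\infty\lesssim\omega_0\leq S(\omega)^2$. Put
\[
\alpha_{ij}:=2^j\int_{c2^{-j}}^{2^{-j}}\TV_{[2^{-i-4},2^{-i}]}f(\cdot,y)\dd y,\qquad
b_{ij}:=\TV_{[c2^{-j},2^{-j}]}f_i .
\]
By \eqref{eq:mixed}, $V(u_{ij})\lesssim\alpha_{ij}+\sqrt{\alpha_{ij}b_{ij}}$. Convexity along
the coordinate lines, bounded overlap of the intervals, and concavity of $\omega$ give
\[
\sup_j\sum_{i\geq l}\alpha_{ij}\lesssim\omega(2^{-l}),\qquad
\sup_i\sum_{j\geq l}b_{ij}\lesssim\omega(2^{-l}).
\]
It follows first that
\[
\sum_j\sum_{i\geq j}\alpha_{ij}\lesssim\sum_j\omega(2^{-j})
\lesssim\sum_k2^k\omega_k\leq S(\omega)^2 .
\]
Next, let $I_k:=\{2^k-1,\dots,2^{k+1}-2\}$. On $I_k\times I_{k'}$, the $\alpha_{ij}$ add up
to $O(2^{k'}\omega_k)$ and the $b_{ij}$ to $O(2^k\omega_{k'})$. By the Cauchy--Schwarz
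inequality,
\[
\sum_{i,j}\sqrt{\alpha_{ij}b_{ij}}\lesssim
\sum_{k,k'}\sqrt{2^{k'}\omega_k\cdot2^k\omega_{k'}}=S(\omega)^2 .
\]
Thus $f$ has a half-space density on all of $\Sigma$ with norm $O(S(\omega)^2)$.
Proposition~\ref{prop:dict} proves~b).
\end{IEEEproof}

\begin{example}
Item~b) applies to every H\"older continuous convex generator. It covers the mutual
information of a channel with three inputs, the Hellinger transforms
$\int p_1^{s_1}p_2^{s_2}p_3^{s_3}$ with $s\in\Sigma$, and the Bayes risk of every problem
with three hypotheses and a bounded loss. If
$\omega(t)=(\log\frac1t)^{-1}(\log\log\frac1t)^{-p}$ near zero, then $S(\omega)<\infty$
exactly when $p>2$. Dini continuity, which requires only $p>1$, is therefore not sufficient.
\end{example}

\begin{remark}
Theorem~\ref{thm:three} assumes a bounded generator. An arbitrary convex $f$ on the interior
of $\Sigma$ agrees on $\{\min_ix_i\geq\delta\}$ with a Lipschitz convex function, for every
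$\delta>0$. So \eqref{eq:main} also holds for such $f$ on triples whose pairwise relative
informations obey a fixed bound, with a weight that depends on the bound.
\end{remark}

\begin{remark}
The weights cannot in general be non-negative, in contrast with
\cite[Theorem~1a)]{Sason}. Suppose that $w\geq0$ represents $f(x)=\max_ix_i$ for every
triple, and take $o$ as origin. By \eqref{eq:G}, we may regard $w$ as a finite measure on
open or closed half-planes $H\not\ni0$, at distances $t\geq0$ from the origin. By
Proposition~\ref{prop:dict}, every balanced measure annihilates $f(x)-w\{H\ni x\}$, so this
function is affine. Hence $w\{H\ni x\}=O(|x|)$. Evaluating at the vertices of an equilateral
triangle of circumradius $3\tau$ gives $w\{t<\tau\}=O(\tau)$.

Let $2v_1,2v_2,2v_3$ be the vertices of $\Sigma$, and let
$\Lambda:=\int_1^R\sum_i(\delta_{v_i/s}-\delta_{-v_i/s})\dd s$. This measure is balanced, and
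$\Lambda(f)=\frac12\log R$. If $t\geq1/R$, then $\Lambda(H)$ differs from
$\sum_i\theta\cdot v_i/t=0$ by at most $3$. Otherwise $|\Lambda(H)|\leq3R$. Thus
$\Lambda(f)=\int\Lambda(H)\dd w$ stays bounded as $R\to\infty$, a contradiction.
\end{remark}

\section{Four or More Distributions}\label{sec:four}

For a generator $f$, let $W(f,\varepsilon)$ be the infimum of $\|w\|_1$ over the weights
that satisfy $|D_f(\bP)-\langle w,G_\bP\rangle|\leq\varepsilon$ for all tuples. Let
$W_m(\varepsilon)$ be its supremum over all convex $1$-Lipschitz $f$.

\begin{theorem}\label{thm:four}
Let $m\geq4$. There are constants $c_m,C_m>0$ such that
\begin{equation}\label{eq:rate}
\frac{c_m\,\varepsilon^{-\gamma_m}}{\log(1/\varepsilon)}\leq W_m(\varepsilon)
\leq C_m\,\varepsilon^{-\gamma_m}.
\end{equation}
The upper bound holds for $0<\varepsilon\leq1$, and the lower bound for all sufficiently
small $\varepsilon$. Moreover, some Lipschitz convex generator has no exact representation
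valid for all tuples. Both converse statements remain true for signed measures.
\end{theorem}

\begin{IEEEproof}
\emph{Upper bound.} Extend $f-f(o)$ to a convex $1$-Lipschitz function $g$ on $\R^n$, and
apply Lemma~\ref{lem:layers} with $\psi=1$ on $\Sigma$. Since $\gamma_m>0$, we have
$\|\mathcal A(\psi g_j)\|_1\lesssim2^{j\gamma_m}$. Take the least $j$ with
$2^{1-j}\leq\varepsilon$ and use Proposition~\ref{prop:dict}.

\emph{Lower bound.} We place creases on many small spheres, few of which are nearly tangent
to any one hyperplane. Let $r$ be small, and put $h:=r^n$. Choose $N\asymp r^{-n}$ cubes of
side $r$ in $\Sigma$, at distance more than $4r$ from each other and from $\partial\Sigma$.
Pick independently a uniform point $z$ in each cube.

A slab of width $3h$ contains $O(1)$ of these points in expectation. By the exponential
Markov inequality, it contains at least $k$ of them with probability $O(e^{-k})$. There is a
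family of $r^{-O(1)}$ slabs of width $3h$ such that the part in $\Sigma$ of any slab of width
$h$ lies in one of them. By the union bound, we can fix the points so that
\begin{equation}\label{eq:slabs}
\text{every slab of width $h$ contains $O(\log(1/r))$ points $z$.}
\end{equation}

Let $\zeta(x):=\chi(x)(|x|-1)^+$, where $\chi\geq0$ is smooth, supported in $B_2$, and equal
to $1$ on $B_{3/2}$. The distributional Hessian of $\zeta$ is bounded below by $-KI$ for a
constant $K$. The balls $z+B_{2r}$ are disjoint, so
\[
f(x):=\frac K2|x|^2+\sum_zr^2\zeta\Bigl(\frac{x-z}r\Bigr)
\]
is convex and $O(1)$-Lipschitz on $\Sigma$.

Choose $\phi\in C_c^\infty(-1,1)$ with vanishing moments of orders $0,\dots,n+1$ and with
$\int s^+\phi(s)\dd s=1$. This is possible because $s^+$ is not a polynomial. Let
$\sigma_{z,\varrho}$ be the uniform probability measure on the sphere of radius $\varrho$
about $z$, and put
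\[
\Lambda_z:=\int\phi(s)\,\sigma_{z,r+hs}\dd s,\qquad\Lambda:=\sum_z\Lambda_z .
\]
Each $\Lambda_z$ annihilates quadratic polynomials, and $\Lambda_z(f)=rh$. Hence $\Lambda$
is balanced, and
\begin{equation}\label{eq:gain}
\Lambda(f)=Nr^{n+1}\asymp r,\qquad\|\Lambda\|\asymp r^{-n}.
\end{equation}

Let $\partial H$ be at distance $r-h\tau$ from $z$, and put $\delta:=h/r$. If $\Gamma(u)$ is
the fraction of the unit sphere in $\{x_1\geq u\}$, then
\[
|\Lambda_z(H)|=\Bigl|\int\phi(s)\,\Gamma(u(s))\dd s\Bigr|,\qquad
u(s):=\frac{1-\delta\tau}{1+\delta s}.
\]
Here $\Gamma=0$ on $[1,\infty)$, and $|\Gamma^{(k)}(u)|\lesssim(1-u)^{(n-1)/2-k}$ on $[0,1)$
for each fixed $k\geq0$. The integral vanishes for $\tau\leq-1$, and it is
$O(\delta^{(n-1)/2})$ for $|\tau|\leq2$. For $\tau>2$, we have
$1-u(s)\asymp\delta\tau\leq1$, and $u^{(k)}=O(\delta^k)$ for $k\geq1$. The derivative of
$\Gamma\circ u$ of order $n+2$ is therefore $O((\delta\tau)^{(n-1)/2}\tau^{-n-2})$. Taylor's
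theorem and the vanishing moments give, in all cases,
\[
|\Lambda_z(H)|\lesssim\delta^{(n-1)/2}(1+|\tau|)^{-2}.
\]
The points $z$ for which $\tau$ lies in a given unit interval are contained in two slabs of
width $h$. By \eqref{eq:slabs},
\begin{equation}\label{eq:disc}
\|\Lambda\|_{\mathcal H}\lesssim r^{(n-1)^2/2}\log(1/r).
\end{equation}

Normalize $f$ to be $1$-Lipschitz, and let $\varepsilon=c\,r^{n+1}$ with $c$ small. By
\eqref{eq:test}, \eqref{eq:gain} and \eqref{eq:disc}, every admissible $w$ has
\[
\|w\|_1\gtrsim\frac{r^{1-(n-1)^2/2}}{\log(1/r)}.
\]
Since $(n-1)^2/2-1=(n+1)\gamma_m$, this is the lower bound in \eqref{eq:rate}.

\emph{Failure of exact representation.} The differences $f_1-f_2$ of Lipschitz convex
functions on $\Sigma$ form a Banach space, normed by the infimum of
$\sum_i(\|f_i\|_\infty+\operatorname{Lip}f_i)$. By \eqref{eq:gain} and \eqref{eq:disc}, the
functionals $\Lambda/\|\Lambda\|_{\mathcal H}$ have unbounded norms on it as $r\to0$. By the
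uniform boundedness principle, they are unbounded at one element, and hence at one Lipschitz
convex function. For this function, \eqref{eq:test} cannot hold with $\varepsilon=0$ and
$\|w\|_1<\infty$.
\end{IEEEproof}

\section{New $f$-Divergence Inequalities}\label{sec:ineq}

For two tuples, possibly on different spaces, let
\[
\kappa(\bP,\bQ):=\sup_{\lambda\in\partial\Sigma}\ \sup_{x\in\R}\,
\bigl|\mathbb F_{\bar P\|P_\lambda}(x)-\mathbb F_{\bar Q\|Q_\lambda}(x)\bigr| .
\]

\begin{corollary}\label{cor:ineq}
\begin{enumerate}[1)]
\item If $m=3$ and $f$ is convex with a modulus $\omega$ satisfying $S(\omega)<\infty$, then
\[
|D_f(\bP)-D_f(\bQ)|\leq CS(\omega)^2\,\kappa(\bP,\bQ).
\]
\item If $m\geq4$ and $f$ is convex and $1$-Lipschitz, then
\[
|D_f(\bP)-D_f(\bQ)|\leq C_m\,\kappa(\bP,\bQ)^{2m/(m^2-2m+2)}.
\]
No larger exponent is valid uniformly over these $f$, $\bP$ and $\bQ$.
\end{enumerate}
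\end{corollary}

\begin{IEEEproof}
Item~1) follows from Theorem~\ref{thm:three}b). In Item~2), Theorem~\ref{thm:four} bounds
the left side by $2\varepsilon+C_m\varepsilon^{-\gamma_m}\kappa$ for all
$0<\varepsilon\leq1$. Optimize over $\varepsilon$, noting that
$1+\gamma_m=(m^2-2m+2)/(2m)$.

For sharpness, take the two tuples that Proposition~\ref{prop:dict} associates with the
measure $\Lambda$ in \eqref{eq:gain}. Their divergences differ by at least a constant times
$r^m$, whereas \eqref{eq:disc} gives $\kappa\lesssim r^{m(1+\gamma_m)}\log(1/r)$.
\end{IEEEproof}

\begin{remark}
For any prior and any loss with values in $[0,1]$, the Bayes risk has the form $-\E f(X)$
with $f$ convex and $m$-Lipschitz. Corollary~\ref{cor:ineq} thus compares all these risks at
once. For three hypotheses, the comparison is linear in the distance between the spectra.
\end{remark}

\appendix[Proof of Theorem~\ref{thm:three}c)]

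Constants here may depend on $\omega$. We may assume that $\omega(1)\leq1$. Choose affine
coordinates with $[0,1]^2\subset\Sigma\subset\{x\geq0\}$.

\emph{The generator.} Let $\delta_k:=\omega_{k+1}-\omega_{k+2}$. Since
$\sqrt{\omega_{k+1}}\leq\sum_{l\geq k}\sqrt{\delta_l}$, the assumption $S(\omega)=\infty$
implies $\sum_k\sqrt{2^k\delta_k}=\infty$. For $i$ in the $k$-th block
$2^k\leq i<2^{k+1}$, put $h_i:=\sqrt{2^{-k}\delta_k}\leq1$. Then $\sum_ih_i^2<\infty$ and
$\sum_ih_i=\infty$. The latter sum remains infinite over $\mathcal I:=\{i:h_i\geq i^{-2}\}$.

Take $\chi\in C_c^\infty(1,2)$ with $\int\chi=0$ and $\int\chi^2=1$, and define
\[
f(x,y):=Ky^2+\sum_{i\in\mathcal I}h_i^2
\Bigl[K\bigl((2-2^ix)^+\bigr)^2+\chi(2^ix)\cos(y/h_i)\Bigr].
\]
The series converges uniformly on $\Sigma$. The oscillating terms are supported in the
disjoint strips $2^{-i}<x<2^{1-i}$. On such a strip, the $xx$, $xy$ and $yy$ derivatives of
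the oscillating term are $O(4^ih_i^2)$, $O(2^ih_i)$ and $O(1)$. The Hessian of the other
terms is at least $2K\operatorname{diag}(4^ih_i^2,1)$. Since $f$ is locally $C^{1,1}$ for
$x>0$ and continuous on $\Sigma$, it is convex when $K$ is large enough.

The function $f$ is Lipschitz in $y$, and $t\lesssim\omega(t)$ for bounded $t$. Changing $x$
by $t$ changes $f$ by at most a constant times $\sum_ih_i^2\min\{1,2^it\}$. A block with
$2^{-2^{k+1}}\leq t$ contributes at most $\delta_k$ to this sum, and these $\delta_k$ add up
to at most $\omega(t)$. Every other block contributes at most
\[
2^{-k}\omega_{k+1}2^{2^{k+1}}t\leq2^{-k}\omega(t),
\]
by concavity. So a positive multiple of $f$ has modulus $\omega$.

\emph{The test measures.} Fix a non-negative, non-zero $\vartheta\in C_c^\infty(0,1)$. For
$i\in\mathcal I$, let $\Lambda_i$ have Lebesgue density $\partial_yA_i$, where
\[
A_i(x,y):=2^i\chi(2^ix)\,\vartheta(y)\sin(y/h_i).
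\]
This measure annihilates functions of $x$ alone and functions of $y$ alone, so it is
balanced. Integration by parts gives
\begin{equation}\label{eq:app1}
\Lambda_i(f)=h_i\int\vartheta(y)\sin^2(y/h_i)\dd y\gtrsim h_i .
\end{equation}

If $\partial H$ is vertical, then $\Lambda_i(H)=0$. Otherwise, write $\partial H$ as
$y=sx+t$, and let $\sigma_i:=s/(2^ih_i)$. Then
\[
|\Lambda_i(H)|=\Bigl|\int\chi(u)\,\vartheta(t+\sigma_ih_iu)\sin(t/h_i+\sigma_iu)\dd u\Bigr|
\lesssim\min\{|\sigma_i|,|\sigma_i|^{-1}\}.
\]
The first bound uses $\int\chi=0$. The second follows by integrating by parts, since the
factor multiplying the sine has uniformly bounded variation.

We sum this estimate for $s\neq0$ in three ranges:
\begin{enumerate}[1)]
\item if $2^i\leq|s|$, then $|\sigma_i|^{-1}\leq2^i/|s|$, and these terms add up to $O(1)$;
\item if $2^ii^{-2}\geq|s|$, then $|\sigma_i|\leq|s|\,i^22^{-i}\leq1$, and these terms also
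add up to $O(1)$;
\item the other indices satisfy $i<16$ or $\log_2|s|<i<2\log_2|s|$. They lie in a bounded
number of blocks. Within a block, $\sigma_i$ is proportional to $2^{-i}$, so the block
contributes $O(1)$.
\end{enumerate}
The measures $\Lambda:=\sum_{i\in\mathcal I,\,i\leq N}\Lambda_i$ therefore satisfy
$\|\Lambda\|_{\mathcal H}\lesssim1$ uniformly in $N$, while $\Lambda(f)\to\infty$ by
\eqref{eq:app1}. A representation valid for every triple would have $\|w\|_1<\infty$, which
contradicts \eqref{eq:test} with $\varepsilon=0$.

\end{document}
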